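# Rectangle Moment Estimation on Time-Decay Models in Space Sublinear in the Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rectangle $F_p$ estimation, each update increments every point of an axis-parallel rectangle in $[\Delta]^d$. For $p>2$, the known algorithms use space exponential in $d$, even with a heavy-hitter oracle. Unless the window is exponentially long, it is cheaper to store all $W$ of its rectangles. We ask how the space depends on $W$. We show that $W^{1-2/p}$ space, the optimal bound for a window of $W$ *points*, suffices for rectangles in every dimension when $p\le 4$, and in every fixed dimension for all $p$. In the remaining case we obtain $W^{1-1/(p-2)}$. These bounds omit factors polynomial in $d$, $\log\Delta$, $\log W$ and $1/\varepsilon$. The algorithm uses no predictions, and its decay function may be chosen at query time. We also show that when $W\le\Delta^{d/2}$, no perfect suffix-compatible heavy-hitter oracle, whatever its threshold, can improve the exponent $1-2/p$.

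## 1 Introduction

A streaming algorithm reads updates to a frequency vector $x\in\mathbb R^n$ and estimates a function of $x$ in little memory. The standard example is the moment $F_p=\sum_y x(y)^p$ [AMS99]. For $p>2$, its space complexity is $\widetilde\Theta(n^{1-2/p})$ [CKS03, IW05].

**Rectangle streams.** In spatial data, an update often covers a whole rectangle of the grid $[\Delta]^d$, so that $n=\Delta^d$. Tirthapura and Woodruff [TW12] estimate $F_p$ in this model in $\widetilde O(\Delta^{d(1-2/p)})$ space. Work on the more general Delphic set streams treats the size of the union [MVC21] and fractional moments [BCGK26].

**Learning-augmented algorithms and time decay.** Jiang et al. [JLL+20] reduce the space for rectangle $F_p$ to $\widetilde O(\Delta^{d(1/2-1/p)})$, using an oracle that identifies heavy points. Nagawanshi, Panthangi, Wang, Woodruff and Zhou [NPW+26] carry this bound to sliding windows and to polynomial and exponential decay. Their oracle answers for every suffix of the stream.

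As [NPW+26] point out, their bounds do not involve the window length $W$. However, the window itself occupies only $O(Wd\log\Delta)$ bits, so the bounds save space only when $W$ is exponential in $d$. For point updates there is no such difficulty: a window touches at most $W$ coordinates, and $\widetilde O(W^{1-2/p})$ bits suffice. A single rectangle can touch the entire grid. This leads to our question.

> *Is a window of $W$ rectangles any harder than a window of $W$ points, and do heavy-hitter predictions make it easier?*

We know of no earlier bound for $p>2$ that is both sublinear in $W$ and polynomial in $d\log\Delta$, even for a stream of $W$ rectangles without decay.

**Our results.** Throughout, $p>2$ is a fixed real number, and $\widetilde O$ hides $\mathrm{poly}(d,\log\Delta,\log W,1/\varepsilon)$. We have not optimized these factors.

- *Every dimension.* Without an oracle, we obtain a $(1\pm\varepsilon)$-approximation in $\widetilde O(W^{1-2/p})$ bits for $p\le4$, and in $\widetilde O(W^{1-1/(p-2)})$ bits for $p>4$. Updates and queries take polynomial time.
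- *Fixed dimension.* The bound $\widetilde O(W^{1-2/p})$ holds for every $p>2$.
- *Predictions.* With a perfect suffix-compatible oracle of any threshold, $\Omega(\min\{W,\Delta^{d/2}\}^{1-2/p})$ bits are still necessary.

| Parameters | Space bound | Oracle | Model | Reference |
|---|---|---|---|---|
| all $p,d$ | $\widetilde O(\Delta^{d(1-2/p)})$ | no | streaming | [TW12] |
| all $p,d$ | $\widetilde O(\Delta^{d(1/2-1/p)})$ | yes | streaming, time decay | [JLL+20, NPW+26] |
| $p\le4$, all $d$ | $\widetilde O(W^{1-2/p})$ | no | any decay | Theorem 1 |
| $p>4$, all $d$ | $\widetilde O(W^{1-1/(p-2)})$ | no | any decay | Theorem 1 |
| all $p$, fixed $d$ | $\widetilde O(W^{1-2/p})$ | no | any decay | Theorem 2 |
| all $p,d$ | $\Omega(\min\{W,\Delta^{d/2}\}^{1-2/p})$ | yes | sliding window | Theorem 3 |

The question is thus settled when $p\le4$ or $d$ is fixed. For $p>4$ in high dimension, we do not determine the exact exponent. It lies between $1-2/p$ and $1-1/(p-2)$.

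**Our techniques.** Suppose that one point of frequency $k$ carries much of $F_p$. Methods that sample or sketch points find it in about $k^{p-2}$ space. Storing a $1/k$ fraction of the rectangles finds it in about $W/k$ space. Balancing the two gives only $W^{1-1/(p-1)}$.

We sample a $1/k$ fraction of the rectangles and discard most of them early. Each sampled rectangle represents many pseudorandom points in few bits. It keeps one small $\ell_2$ sketch of how often these points have recurred. A rectangle is discarded when many younger rectangles have a similar $\ell_2$ norm. A covering argument bounds the resulting loss by the sum of these norms, and Hölder's inequality bounds that sum in terms of $F_p$.

The last step uses $\|v\|_2\le\|v\|_{p/2}$, which explains the condition $p\le4$. In fixed dimension, many large rectangles through one point must have a large overlap. We can then take the vectors $v$ to have polylogarithmic length, so that all their norms are comparable.

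Several ingredients come from earlier work. Counting the later occurrences of a sample is the estimator of [AMS99]. Dropping samples whose counts grow slowly is the idea of pick-and-drop sampling [BO13] and of the sample-and-hold algorithm in [JWZ24]. Our covering argument is related to the "winning pairs" of [BO13]. Isolating a heavy coordinate in successive rounds appears in [BCIW16]. Our contribution is to hold and drop whole rectangles, and to bound the cost in terms of their number.

## 2 Preliminaries

**The time-decay and sliding-window models.** The stream consists of nonempty rectangles $R_1,R_2,\ldots\subseteq[\Delta]^d$, each a product of $d$ integer intervals. We assume $\Delta,W\ge2$ and write $n=\Delta^d$.

A *decay function with horizon $W$* is a non-increasing $w:\{1,2,\ldots\}\to[0,1]$ with $w(1)=1$ and $w(\tau)=0$ for $\tau>W$. The sliding window has $w(\tau)=1$ for all $\tau\le W$. For polynomial or exponential decay, take $W$ to be a bound on the stream length.

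**The function to compute.** A query at time $T$, which may be less than $W$, supplies $w$ and asks for
$$\Phi=\sum_{y\in[\Delta]^d}x(y)^p,\qquad x(y)=\sum_{t\le T}\omega_t\mathbf 1[y\in R_t],\qquad \omega_t=w(T-t+1).$$
The stream, $T$ and $w$ are independent of the algorithm's coins. Constants in $O(\cdot)$ depend only on $p$, and logarithms have base two.

**The learning-augmented framework.** Oracles appear only in Section 5.

**Definition 1** (Suffix-compatible oracle). Let $x^{t:m}$ be the unweighted frequency vector of $R_t,\ldots,R_m$, where $m$ is the stream length. For any $t$ and $y$, the *oracle with threshold $\phi$* correctly answers whether $x^{t:m}(y)^p\ge\phi\|x^{t:m}\|_p^p$.

The deterministic oracle of [NPW+26] is the case $\phi=\Delta^{-d/2}$. We use three known results.

**Proposition 1** ([AMS99]). A vector $v\in\{0,\ldots,W\}^N$ can be sketched under increments in $O(\log(1/\eta)\log(NW))$ bits. With probability at least $1-\eta$, the sketch returns a value in $[\|v\|_2,2\|v\|_2]$.

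**Proposition 2** ([DGIM02, CS03]). There is a deterministic *histogram* of $O(\delta^{-1}\log^2W)$ bits that reads a stream of bits. Given any decay function with horizon $W$, it returns their decayed sum within a factor $1\pm\delta$.

**Proposition 3** ([CKS03]). Suppose $\ell$ players hold subsets of $[M]$. The sets are either pairwise disjoint, or all share one element and are otherwise disjoint. A one-way protocol that distinguishes these cases with probability $99/100$ communicates $\Omega(M/\ell)$ bits in total.

**Parameters.** For $\varepsilon\in(0,1)$ and a sufficiently large constant $L_0$, put
$$L=\max\{L_0,\lceil\log(nW/\varepsilon)\rceil\},\qquad \delta=\varepsilon/L^4.$$
Let $B$ be the least power of two that is at least $\delta^{-3}$. Then $L\le1/\delta$ and $\log B=O(L)$.

## 3 Algorithm and Analysis for Tracking in the Sliding-window Model

This section builds a *tracker*, which samples points from rectangles and records their later occurrences. It does not depend on the decay function. A tracker has two parameters, both integer powers of two: a frequency scale $k\in[1,BW]$, and a sampling density $\lambda$ with $|\log\lambda|=O(L)$.

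### 3.1 The tracking framework

We analyze two settings together. Let $K=(2\log(2\Delta))^d$.

| Setting | $q$ | $N$ | $\gamma$ |
|---|---|---|---|
| general | $\min\{p/2,2\}$ | $Bk^p$ | $1$ |
| low-dimensional | $p/2$ | $4^dK^pB^{p+1}$ | $\sqrt{2N}$ |

In both settings, $1<q\le p/2<p-1$ and $\log N=O(L)$. Moreover,
$$\|v\|_2\le\gamma\|v\|_q\quad\text{whenever $v$ has at most $2N$ coordinates.}\tag{1}$$
Define a crossover scale and a capacity by
$$k_0=W^{1/(p-q)},\qquad S=\left\lceil(2\gamma B)^qB^{p+2}\,W/k_0\right\rceil .$$

**Sampling.** Each rectangle is *selected* independently with probability $\rho=\min\{1,B/k\}$. Let $\xi_t$ indicate that $R_t$ is selected.

Let $P_t$ be the least power of two that is at least $\max\{|R_t|,1/\lambda\}$, and let $N_t=\lambda P_t$. Then $N_t$ is a power of two with $1\le N_t\le\max\{1,2\lambda|R_t|\}$. Draw an independent uniformly random affine map $\mathbb F_2^{\log N_t}\to\mathbb F_2^{\log P_t}$. Its values are pairwise independent and uniform in $\{0,\ldots,P_t-1\}$.

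Number the points of $R_t$ lexicographically from zero. Let $z_{t,j}$ be the point whose number is the $j$th value of the map, or $\bot$ if that value is at least $|R_t|$. All $N_t$ points can be regenerated from $R_t$ and the map, which together take $O(L^2)$ bits.

A *sample at $y$* is a pair $(t,j)$ with $\xi_t=1$ and $z_{t,j}=y\ne\bot$. Its *birth time* is $t$. For every $y\in R_t$,
$$\mathbb E[\text{number of samples at $y$ born at time $t$}]=\rho\lambda.\tag{2}$$
This number is independent of the sampling at all other times.

**Promotion.** To *promote* a sample at $y$ at time $u$, the tracker stores its birth time and $y$. It also starts a histogram on the bits $\mathbf 1[y\in R_s]$ for $s>u$.

Promoted samples are kept in a *pool* of capacity $S$. While the pool is over capacity, an object with the earliest birth time is deleted. Every stored object is also deleted when its birth time leaves the window, so times can be stored modulo $2W$.

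**The guarantee.** Fix a query time $T$. Let $I$ be the longest interval ending at $T$, of length at most $W$, whose frequency vector $f(y)=|\{t\in I:y\in R_t\}|$ satisfies
$$\lambda\sum_y f(y)^p\le Bk^p.\tag{3}$$
The interval $I$ is deterministic and possibly empty. The tracker does not know it. Write
$$r_t(y)=|\{s\in[t,T]:y\in R_s\}|,\qquad r_t(\bot)=0.$$
As $t$ ranges over the times in $I$ with $y\in R_t$, the count $r_t(y)$ takes each value $1,\ldots,f(y)$ once.

**Definition 2** (Captured samples). A sample at $y$ born at time $t$ is *captured* if it was promoted at some time $u\le T$, is still stored at time $T$, and satisfies
$$|\{s\in(t,u]:y\in R_s\}|\le\delta\,(r_t(y)-1).$$

**Lemma 3.1** (Tracking). There is a tracker using $S\cdot\mathrm{poly}(L,1/\varepsilon)$ bits with the following property. For each $T$, there is an event $\mathcal E$ of probability $1-O(1/B)$ such that, for every point $y$, the number $U_y$ of uncaptured samples at $y$ born in $I$ satisfies
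$$\mathbb E[\mathbf 1_{\mathcal E}U_y]=O(\delta k\rho\lambda).$$

We prove the lemma for three ranges of $k$, after some common preparation. Let
$$Q=\sum_{t\in I}\xi_t\sum_j r_t(z_{t,j})^{p-1}.$$
By (2) and (3),
$$\mathbb E Q\le\rho\lambda\sum_yf(y)^p\le B^2k^{p-1}.\tag{4}$$

Observe also that if at most $S$ objects born in $I$ enter the pool by time $T$, then none of them is deleted for lack of room.

Call $R_t$ *oversized* if $\lambda|R_t|>N$. The tracker never examines the samples of oversized rectangles. Every other rectangle has $N_t\le2N$.

**Lemma 3.2.** Each point lies in at most $k/B$ oversized rectangles $R_t$ with $t\in I$.

*Proof.* In the general setting there are none, because (3) gives $\lambda|R_t|\le Bk^p=N$.

In the low-dimensional setting, suppose $y$ lies in $g\ge1$ of them. An integer interval of length $b$ containing $y_i$ has a subinterval with endpoint $y_i$ whose length is a power of two and at least $b/4$. For fixed $y_i$, there are at most $2\log(2\Delta)$ such subintervals.

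Each of the $g$ rectangles therefore contains one of at most $K$ fixed rectangles, of volume at least $4^{-d}N/\lambda$. One of these is contained in at least $g/K$ of them. By (3),
$$Bk^p\ge(g/K)^p\,4^{-d}N=g^pB^{p+1}.$$
Hence $g\le k/B$. ∎

By (2), oversized rectangles contribute at most $\rho\lambda k/B\le\delta k\rho\lambda$ to $\mathbb E U_y$. It remains to bound the uncaptured samples of the other rectangles.

### 3.2 Small and large frequencies

**Proof of Lemma 3.1 for $k\le B$.** Promote each sample at birth. At most $Q$ samples are born in $I$, and $\mathbb EQ\le B^{p+1}\le S/B$. By Markov's inequality, $\mathcal E=\{Q\le S\}$ has probability at least $1-1/B$. On this event, every promoted sample born in $I$ is captured. ∎

For large $k$, we can afford to store the selected rectangles. Put $h=\lceil p\rceil$.

> **Algorithm 1. The tracker for $k>\max\{B,k_0\}$.**
>
> Keep the $S$ most recent selected rectangles, with their times and maps. When a selected $R_u$ arrives:
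>
> 1. Store $R_u$.
> 2. For each stored, non-oversized $R_t$ with $t<u$, enumerate its samples $(t,j)$.
> 3. Promote $(t,j)$ if $R_u$ is the $h$th selected rectangle after time $t$ that contains $z_{t,j}$.

Step 3 can be carried out because, whenever $R_t$ is stored, so is every later selected rectangle.

**Proof of Lemma 3.1 for $k>\max\{B,k_0\}$.** The expected number of selected rectangles in $I$ is at most $BW/k\le S/B$.

A sample with $r_t(y)=r$ is promoted by time $T$ only if $h$ of the $r-1$ later rectangles containing $y$ are selected. This has probability at most $\min\{1,(\rho r)^h\}\le(\rho r)^{p-1}$. So the expected number of promoted samples born in $I$ is at most
$$\rho^{p-1}\,\mathbb EQ\le B^{p+1}\le S/B.$$
Let $\mathcal E$ be the event that both counts are at most $S$. It has probability at least $1-2/B$.

Let $X$ be the number of independent trials, each with success probability $\rho$, needed for $h$ successes. The probability that $\mathcal E$ holds and a given sample with $r_t(y)=r$ is uncaptured is at most $\Pr[X>\delta(r-1)]$. Since $k>B\ge\delta^{-3}$,
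$$\sum_{r\ge1}\Pr[X>\delta(r-1)]\le1+\frac{\mathbb EX}{\delta}=1+\frac{hk}{B\delta}=O(\delta k).$$
The claim follows from (2). ∎

### 3.3 Intermediate frequencies

Now suppose $B<k\le k_0$, and put $\theta=k/B>1$. In this range there may be too many selected rectangles to store.

A *probe* consists of a birth time $t$, the rectangle $R_t$ with its map, and an interval $J$ of indices. It has an implicit vector $v\in\mathbb Z^J$, initially zero. It stores only an independent sketch of $v$ from Proposition 1, with $\eta=1/(4NW^2B)$. The sketch's output is the probe's *score*.

A *root* is a probe whose interval contains all $N_t$ indices. Roots are stored separately, and the other probes share the pool with the promoted samples.

> **Algorithm 2. The tracker for $B<k\le k_0$.**
>
> When $R_u$ arrives:
>
> 1. If $R_u$ is selected and not oversized, create its root.
> 2. For every probe $(t,J)$, increment $v_j$ for each $j\in J$ with $z_{t,j}\in R_u$. Compute the score.
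> 3. Every probe with score at least $\theta$ *fires* and is deleted.
>    - If $|J|>1$, add to the pool two probes for the halves of $J$. They have birth time $t$ and zero vectors, and are first processed at time $u+1$.
>    - If $J=\{j\}$ and $z_{t,j}\ne\bot$, promote $(t,j)$.
> 4. **Pruning:** Delete the roots with score less than $1$. Group the other roots by $\lfloor\log(\text{score})\rfloor$, and keep the $S$ youngest in each group.

There are $O(\log W)$ groups, so the space is as claimed in Lemma 3.1.

For the analysis, put $\sigma_t=0$ if no root is created at time $t$. Otherwise, put
$$\sigma_t=\Big(\sum_jr_t(z_{t,j})^2\Big)^{1/2}.$$
This bounds the $\ell_2$ norm of the root's vector at every time up to $T$. It depends only on the sampling at time $t$.

For $t\in I$ and $y\in R_t$, call $(t,y)$ *crowded* if some $u\in(t,T]$ satisfies
$$|\{s\in[t,u]:y\in R_s\}|\le\frac4S\sum_{s\in(t,u]}\sigma_s.\tag{5}$$
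We will see that pruning can lose a sample only at a crowded pair. The next lemma is the main estimate.

**Lemma 3.3.** For every $y$, the expected number of crowded pairs $(t,y)$ is at most $k/B$.

*Proof.* Take the earliest crowded pair $(t_1,y)$ and a time $u_1$ satisfying (5). Next take the earliest crowded pair $(t_2,y)$ with $t_2>u_1$, and continue. The intervals $[t_i,u_i]$ are disjoint and contain the times of all crowded pairs. Summing (5) over them shows that there are at most $\frac4S\sum_{t\in I}\sigma_t$ crowded pairs.

By (1) and $q\le p-1$, we have $\sum_{t\in I}\sigma_t^q\le\gamma^qQ$. Also $\sigma_t=\xi_t\sigma_t$. Apply Hölder's inequality jointly over $t$ and the randomness, and then use (4):
$$
\begin{aligned}
\mathbb E\sum_{t\in I}\sigma_t
&\le(\rho W)^{1-1/q}\,\gamma\,(B^2k^{p-1})^{1/q}\\
&\le\gamma B^2k\cdot W^{1-1/q}k^{p/q-2}\\
&\le\gamma B^2k\cdot W/k_0 .
\end{aligned}
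$$
The last line uses $k\le k_0$, $p/q\ge2$ and $W^{1/q}=k_0^{p/q-1}$. Multiplying by $4/S$ gives at most $k/B$. ∎

**Finalizing the proof of Lemma 3.1.** Let $\mathcal E$ be the event that both of the following hold:

- Up to time $T$, every score of a probe born in $I$ lies in $[\|v\|_2,2\|v\|_2]$.
- $2(2\gamma/\theta)^qQ\le S$.

At most $4NW$ probes are born in $I$, and each is scored at most $W$ times. Given a probe's creation time, the vectors it would hold if it were never deleted are independent of its own sketch. So the first condition fails with probability at most $1/B$.

By (4) and $k^{p-1-q}\le k_0^{p-1-q}=W/k_0$,
$$(2\gamma/\theta)^q\,\mathbb EQ\le(2\gamma B)^qB^2k^{p-1-q}\le S/B^p .$$
Markov's inequality now gives $\Pr[\mathcal E]=1-O(1/B)$. We establish three consequences of $\mathcal E$.

*The pool loses nothing born in $I$.* A probe that fires has $\|v\|_q\ge\theta/(2\gamma)$, by (1). The probes containing a fixed sample $(t,j)$ are updated during disjoint periods. Their final $j$th coordinates thus sum to at most $r_t(z_{t,j})$, and the $q$th powers of these coordinates sum to at most $r_t(z_{t,j})^{p-1}$. Consequently, at most $(2\gamma/\theta)^qQ$ probes born in $I$ fire. Each firing adds at most two objects to the pool, for a total of at most $S$.

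*Pruning loses only crowded pairs.* Let $(t,j)$ be a sample at $y$ with $t\in I$, and suppose its root is pruned at time $u$. At that time
$$v_j=|\{s\in[t,u]:y\in R_s\}|\ge1,$$
so the score is at least $1$. Hence $S$ roots born in $(t,u]$ are in the same group. For each such root, born at time $s$,
$$v_j\le\mathrm{score}_t\le2\,\mathrm{score}_s\le4\sigma_s.$$
Averaging over these roots gives (5).

*Other samples are captured unless $r_t(y)$ is small.* A sample whose root is not pruned passes through at most $1+\log(2N)$ probes. In each of them its coordinate is at most $\theta+1$, because a coordinate of size at least $\theta$ makes the probe fire. So at most
$$D=(1+\log(2N))(\theta+1)=O(Lk/B)=O(\delta^2k)$$
occurrences of $y$ pass while the sample is in a probe. If $r_t(y)>1+D/\delta$, the sample is therefore promoted by time $T$ and is captured. For each $y$, only $O(\delta k)$ times $t$ with $y\in R_t$ have $r_t(y)\le1+D/\delta$.

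Finally, whether $(t,y)$ is crowded depends only on the sampling after time $t$. Thus (2) and Lemma 3.3 bound the expected number of samples at $y$ with crowded pairs by $\rho\lambda k/B$. Adding the samples with small $r_t(y)$ and those of oversized rectangles gives $\mathbb E[\mathbf 1_{\mathcal E}U_y]=O(\delta k\rho\lambda)$. ∎

## 4 Algorithm and Analysis for General Time-decay Models

**Theorem 1** (Every dimension). Fix $p>2$. There is a one-pass algorithm, using no oracle, that takes a decay function with horizon $W$ at query time and returns a $(1\pm\varepsilon)$-approximation of $\Phi$. Each query succeeds with probability at least $99/100$. The algorithm uses

- $W^{1-2/p}\cdot\mathrm{poly}(d,\log\Delta,\log W,1/\varepsilon)$ bits if $p\le4$;
- $W^{1-1/(p-2)}\cdot\mathrm{poly}(d,\log\Delta,\log W,1/\varepsilon)$ bits if $p>4$.

Updates and queries take $\mathrm{poly}(W,d,\log\Delta,1/\varepsilon)$ time.

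**Theorem 2** (Low dimension). For every fixed $p>2$, the same approximation guarantee can be obtained in
$$W^{1-2/p}\cdot(\log 2\Delta)^{O(d)}\cdot\mathrm{poly}(\log W,1/\varepsilon)$$
bits.

### 4.1 The estimator

At query time, first replace every weight below $\delta/(nW)$ by zero. This changes $x$ by at most $\delta$ in $\ell_1$. Since $\|x\|_p\ge1$, it changes $\Phi$ by a factor $1-O(\delta)$. From now on, $x$ and $\Phi$ refer to the truncated weights, and we consider only times $t$ with $\omega_t>0$. Note that $1\le\Phi\le nW^p$.

For $y\in R_t$, define
$$g_t(y)=\frac1{\omega_t}\sum_{s=t}^T\omega_s\mathbf 1[y\in R_s].$$
Later weights are no smaller, so $g_t(y)\ge r_t(y)\ge1$. With $\psi(g)=g^p-(g-1)^p$, telescoping over the occurrences of each point gives
$$\Phi=\sum_t\sum_{y\in R_t}\omega_t^p\,\psi(g_t(y)).\tag{6}$$

For $k=1,2,4,\ldots$ and $g\ge1$, put
$$\psi_k(g)=\psi(g)\max\{0,\,1-|\log(g/k)|\}.$$
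Then $\sum_k\psi_k=\psi$, and $\psi_k$ vanishes outside $(k/2,2k)$. Since $\psi(g)$ and $g\psi'(g)$ are both $O(g^{p-1})$,
$$\psi_k(g)=O(k^{p-1}),\qquad|\psi_k(g)-\psi_k(g')|=O\big(k^{p-1}|\log(g/g')|\big).\tag{7}$$

The scales $k>BW$ contribute at most $2p\Phi/B$ to (6). Indeed, they involve only terms with $g=g_t(y)>BW/2$. Such a term is at most
$$p(\omega_tg)^p/g\le2p\,x(y)^p/(BW),$$
and each point has at most $W$ terms.

For a guess $G$ of $\Phi$, split each remaining scale according to the weights:
$$\mathcal T_{k,\lambda}=\Big\{t:\lambda\le\frac{B(k\omega_t)^p}{G}<2\lambda\Big\},\qquad
A_{k,\lambda}=\sum_{t\in\mathcal T_{k,\lambda}}\sum_{y\in R_t}\omega_t^p\psi_k(g_t(y)).$$
For $1\le G\le2nW^p$, the powers of two $\lambda$ that can occur lie in a fixed range $|\log\lambda|=O(L)$, independent of $w$.

> **Algorithm 3. Rectangle $F_p$ under time decay.**
>
> **During the stream:** Run a tracker for each of the $O(L^2)$ pairs $(k,\lambda)$.
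>
> **On a query:**
>
> 1. For each stored promoted sample $(t,j)$, let $H_{t,j}$ be the decayed sum returned by its histogram. Put $\widehat g_{t,j}=1+H_{t,j}/\omega_t$.
> 2. For a guess $G$, define
> $$\widehat A_{k,\lambda}=\frac1{\rho\lambda}\sum_{(t,j)}\omega_t^p\psi_k(\widehat g_{t,j}),\qquad\widehat\Phi(G)=\sum_{k,\lambda}\widehat A_{k,\lambda}.$$
> The first sum is over the stored promoted samples of tracker $(k,\lambda)$ with $t\in\mathcal T_{k,\lambda}$.
> 3. Start with the least power of two $G\ge nW^p$. Halve $G$ until $\widehat\Phi(G)\ge G/3$ or $G=1$. Return $\widehat\Phi(G)$.

### 4.2 The analysis

Every promoted sample at $y$ satisfies $1\le\widehat g_{t,j}\le(1+\delta)g_t(y)$. A captured sample misses at most a $\delta$ fraction of the occurrences of $y$ after time $t$. The missed occurrences are the earliest ones, and so have the smallest weights. Hence a captured sample also satisfies
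$$\widehat g_{t,j}\ge(1-\delta)^2g_t(y).\tag{8}$$

**Lemma 4.1.** Suppose $G\ge\Phi$, and let $\mathcal E$ be the event of Lemma 3.1 for tracker $(k,\lambda)$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\widehat A_{k,\lambda}-A_{k,\lambda}|\big]=O(\delta G).$$

*Proof.* Drop the subscripts, and assume that $\mathcal T$ is nonempty. Define $\omega$ by $\omega^p=\lambda G/(Bk^p)$, so that $\omega^p\le\omega_t^p<2\omega^p$ for $t\in\mathcal T$.

Every time in $[\min\mathcal T,T]$ has weight at least $\omega$. This interval therefore has length at most $W$, and its unweighted $p$th moment is at most $G/\omega^p=Bk^p/\lambda$. It satisfies (3), so $\mathcal T\subseteq I$.

Let $Y=\{y:x(y)\ge\omega k/4\}$. Then $|Y|\le4^pB/\lambda$. A term $\omega_t^p\psi_k(g_t(y))$ or $\omega_t^p\psi_k(\widehat g_{t,j})$ can be nonzero only if $g_t(y)\ge k/4$, which forces $y\in Y$. By (7), every such term is at most some $a=O(\lambda G/(Bk))$. In particular,
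$$ak|Y|=O(G).\tag{9}$$

*Sampling error.* Consider the ideal estimator
$$A^*=\frac1{\rho\lambda}\sum_{t\in\mathcal T}\xi_tX_t,\qquad X_t=\sum_{j:\,z_{t,j}\ne\bot}\omega_t^p\psi_k(g_t(z_{t,j})).$$
By (2), $\mathbb EA^*=A$. Pairwise independence gives $\operatorname{Var}X_t\le a\,\mathbb EX_t$. We also have $\mathbb EX_t\le\lambda|Y|a\le4^pBa$. Since $1/\rho\le k$ and $1/\rho-1\le k/B$,
$$\operatorname{Var}(\xi_tX_t/\rho)=\rho^{-1}\operatorname{Var}X_t+(\rho^{-1}-1)(\mathbb EX_t)^2=O(ka\,\mathbb EX_t).$$
Different times are independent, and $\sum_t\mathbb EX_t=\lambda A\le\lambda G$. Thus
$$\operatorname{Var}A^*=O(kaG/\lambda)=O(G^2/B),$$
and $\mathbb E|A^*-A|=O(\delta G)$.

*Captured samples.* By (7) and (8), the ideal and estimated terms of a captured sample differ by $O(\delta a)$. Both terms vanish unless $y\in Y$ and $r_t(y)\le g_t(y)<4k$. There are at most $4k|Y|$ such pairs $(t,y)$. By (2) and (9), captured samples contribute $O(\delta ak|Y|)=O(\delta G)$ to the expectation of $|\widehat A-A^*|$.

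*Uncaptured samples.* Each contributes at most $a/(\rho\lambda)$ to $|\widehat A-A^*|$, and contributes nothing unless its point is in $Y$. By Lemma 3.1 and (9),
$$\frac a{\rho\lambda}\sum_{y\in Y}\mathbb E[\mathbf 1_{\mathcal E}U_y]=O(\delta ak|Y|)=O(\delta G).$$
Adding the three errors proves the lemma. ∎

**Finalizing the proofs of Theorems 1 and 2.** The events of all trackers hold together with probability $1-O(L^2/B)$. For each guess $G\ge\Phi$, sum Lemma 4.1 over the trackers and add the contribution of the scales $k>BW$. The expected error of $\widehat\Phi(G)$, restricted to the joint event, is $O(\delta L^2G)$.

Apply Markov's inequality and a union bound over the $O(L)$ guesses. Except with probability $O(L^2/B+\delta L^3/\varepsilon)=O(1/L)$,
$$|\widehat\Phi(G)-\Phi|\le\varepsilon G/20\quad\text{for every guess }G\ge\Phi.\tag{10}$$
For large $L_0$, the failure probability is at most $1/100$.

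Assume (10). The least power of two $G^*\ge\Phi$ satisfies $\widehat\Phi(G^*)\ge G^*/2-G^*/20>G^*/3$. So the search stops at some $G\ge\Phi$ with $\widehat\Phi(G)\ge G/3$. There, (10) gives $\Phi\ge G/4$, and the error is at most $\varepsilon\Phi/5$. Together with the truncation error, this gives a $(1\pm\varepsilon)$-approximation.

The total space is
$$S\cdot\mathrm{poly}(L,1/\varepsilon)=\gamma^q\,W^{1-1/(p-q)}\cdot\mathrm{poly}(L,1/\varepsilon).$$
The general setting has $\gamma=1$ and $q=\min\{p/2,2\}$, which gives the space bounds of Theorem 1. In this setting, each stored rectangle requires enumerating at most $2N\le2B(BW)^p$ points per update, which gives the time bound.

The low-dimensional setting has $q=p/2$ and $\gamma^q=(\log2\Delta)^{O(d)}\,\mathrm{poly}(L,1/\varepsilon)$, which gives Theorem 2. ∎

Theorem 1 uses only that rectangles have short descriptions, and that we can count, index and recognize their points efficiently. It therefore also applies to affine subspaces of $\mathbb F_2^d$ and to products of arithmetic progressions.

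Short descriptions are essential. If updates are arbitrary sets, let $W$ players each contribute one subset of $[M]$, where $M=\lfloor W^p/2\rfloor$. In the two cases of Proposition 3, $F_p$ is at most $M$ or at least $2M$. So $\Omega(M/W^2)=\Omega(W^{p-2})$ bits are necessary.

## 5 A Lower Bound for the Learning-augmented Model

Jiang et al. [JLL+20] prove an $\Omega(n^{1/2-1/p})$ lower bound for point updates with an oracle for the whole stream. The next theorem allows the stronger suffix-compatible oracle and applies to short windows. Its proof uses the freedom to enlarge rectangles until no single point is heavy.

**Theorem 3.** Fix $p>2$, and let $\phi\in(0,1]$ be arbitrary, possibly depending on $W$, $\Delta$ and $d$. Suppose an algorithm has unlimited access to the suffix-compatible oracle with threshold $\phi$. Suppose it returns a $(1\pm1/4)$-approximation of $F_p$, with probability $99/100$, on every stream of at most $W$ rectangles. Then it uses $\Omega(\min\{W,\Delta^{d/2}\}^{1-2/p})$ bits.

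*Proof.* Let $M=\lfloor c\min\{W,\sqrt n\}\rfloor$ for a small constant $c\le1/5$. We may assume that $M$ is large. Put $\ell=\lceil(6\cdot2^pM)^{1/p}\rceil\le M$. We use $3M$ disjoint rectangles $C_1,\ldots,C_{3M}$, called *cells*, with a common volume $v$ chosen below.

Given an instance of Proposition 3, each player in turn inserts $C_i$ for every $i$ in that player's set. This takes at most $M+\ell\le2M$ updates. The last player pads the stream to length $2M$ with distinct cells from $C_{M+1},\ldots,C_{3M}$, and then inserts all $3M$ cells in order. The stream has length $5M\le W$.

In the disjoint case, $F_p\le3\cdot2^pMv$. In the intersecting case, $F_p\ge\ell^pv\ge6\cdot2^pMv$. A $(1\pm1/4)$-approximation distinguishes them. In both cases, $F_p\le C_0Mv$ for a constant $C_0$ depending only on $p$. We now choose $v$ so that the oracle's answers do not depend on the players' sets.

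*Case 1: $\phi\le1/(C_0M)$.* Take $v=1$. In a suffix that starts within the first $2M$ updates, every cell has frequency at least one, and the moment is at most $C_0M$. So the heavy points are exactly the $3M$ cells. The remaining suffixes do not depend on the input.

*Case 2: $\phi>1/(C_0M)$.* Let $V=\lfloor C_0M\rfloor+1<n$. Choose $i<d$ with $\Delta^i\le V<\Delta^{i+1}$, and put $b=\lceil V/\Delta^i\rceil\le\Delta$. The rectangle $[\Delta]^i\times[b]\times\{1\}^{d-i-1}$ has volume $v\in[V,2V]$. For small enough $c$, the grid contains
$$\lfloor\Delta/b\rfloor\,\Delta^{d-i-1}\ge\frac n{4V}\ge3M$$
disjoint translates of it, which we use as cells. Every suffix vector $x'$ is nonzero, constant on each cell, and zero outside the cells. Hence every point satisfies
$$x'(y)^p\le\|x'\|_p^p/v<\phi\|x'\|_p^p,$$
and no point is heavy.

In either case, the players can simulate the oracle without communicating. If the algorithm uses $s$ bits, they solve their problem by passing on its state and the current time. Proposition 3 gives $\ell(s+O(\log M))=\Omega(M/\ell)$, and so $s=\Omega(M^{1-2/p})$. ∎

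Combining Theorems 1–3 with the sliding-window algorithm of [NPW+26] gives the following.

**Corollary 4.** Fix $p>2$ and $\varepsilon\in(0,1/4]$, and suppose that $p\le4$ or that $d$ is fixed. With the best choice of oracle threshold, the space complexity of learning-augmented rectangle $F_p$ estimation on a window of length $W$ is
$$\widetilde\Theta\big(\min\{W,\Delta^{d/2}\}^{1-2/p}\big).$$
For $W\le\Delta^{d/2}$, this bound is attained without querying the oracle.
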